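# Identification of Subpopulations in Nonlinear Differential Equations from Logarithmically Many Cross-Sections

Claude

*Autonomous unpublished manuscript*

**Abstract.** Repeated cross-sectional (RCS) data record different individuals at each time. Generative models can fit a distribution of differential equation parameters to such data, but even an exact fit need not be the true distribution. We ask how many observation times guarantee that it is. Consider any real-analytic system whose $d$ parameters are identifiable from an individual time series, and a population made of $k$ subpopulations. We prove that almost every choice of $O_d((\log k)^d)$ times determines every such population among all probability distributions. On a compact parameter set, an explicit schedule of $O(\log k)$ times does so, and this order is optimal already for exponential growth. The bound previously available for general nonlinear systems was linear in $k$. We also give a necessary and sufficient condition under which the subpopulations and an entirely unknown additive noise law can be recovered together, again from logarithmically many times. The results apply to the logistic model and to the Lorenz system with one observed coordinate.

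## I. Introduction

Individuals in a population often obey the same differential equation (DE) with different parameters. If each individual can be followed over time, the parameters can be fitted one individual at a time. Many measurements, however, destroy their subject. The experiment then yields repeated cross-sectional (RCS) data: a *snapshot* of the population at each time, with no link between snapshots.

Cho, Cho, Jo and Hwang [1] estimate the parameter distribution from such data with an emulator-informed deep generative model (EIDGM). It matches simulated snapshots to observed ones in Wasserstein distance, and the peaks of the fitted distribution are read as subpopulations. Their paper leaves open whether the data determine these subpopulations. It reports a possible identifiability problem for the Lorenz system. It also omits noise from its simulations, for lack of a way to tell noise from heterogeneity.

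The difficulty comes from crossing trajectories. The values seen at successive times can be joined in many ways, and a wrong joining may again consist of solutions of the DE. Counting equations and unknowns does not exclude this. Even for exponential growth with unknown initial size, every finite schedule confuses some pair of finite populations.

In this paper we show that, for every identifiable analytic system and suitable times, such confusion requires a very large number of subpopulations.

### A. Contribution

- For every identifiable analytic system with $d$ parameters, almost every schedule of $O_d((\log k)^d)$ times determines all distributions with at most $k$ atoms (Theorem III.1). The bound depends only on $d$ and $k$. Uniqueness holds among all distributions, so an estimator need not know $k$.
- On any compact parameter set, an explicit schedule of $O(\log k)$ times suffices (Theorem III.2). This order cannot be improved in general (Proposition III.3).
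- Finitely many subpopulations can be separated from arbitrary, unknown, time-independent additive noise exactly when no two trajectories differ by a constant. Logarithmically many snapshots are again enough (Theorem IV.1).

### B. Related works

**Identification from finitely many experiments.** Sontag [2] proved that $2r+1$ generic experiments identify an analytic model with $r$ identifiable parameters. See [3], [4] for extensions. A mixture of $k$ subpopulations has about $k(d+1)$ parameters, so these results give $O(kd)$ snapshots. We know of no earlier sublinear bound for general nonlinear systems.

**Inference from snapshots.** Zeng et al. [5], [6] treat ensembles of linear systems as tomography problems. Browning et al. [7] study parametric families of random parameters. Lagemann et al. [8] prove identifiability results for cross-sectional data under additional structural assumptions.

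**Linear projections of finite sets.** If the output is linear in the parameters, a snapshot is a linear projection. Rényi [9] showed that $k+1$ projections determine $k$ points in the plane. Matoušek, Přívětivý and Škovroň [10] reduced this to $O(\log k\log\log k)$ generic projections. Lester and Sørensen [12], building on lemmas of Hair and Sahai, obtained $O(d\log k\log\log k)$ in $\mathbb R^d$. More than $(d-1)\log_2k$ projections are necessary [11], [13].

These are the closest results to ours, and we borrow their use of matchings between coinciding points. Their upper bounds depend on the coincidence equations being linear, which fails for a general DE.

**Sources of the techniques.** The relations that we obtain by differentiation resemble those of linear two-query locally decodable codes [14], [15]. The exponential lower bound of [15] concerns scalar symbols, whereas ours are $d$-dimensional. Our second proof uses the Bautin ideal of an analytic family (see [16]) and random sampling in the style of Clarkson and Shor [17]. Proposition III.5 rests on the common multiple property of differential operators, in the sense of Ore [18].

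## II. Methods

### A. Description of the identification problem

We consider
$$
\mathbf x'=f(t,\mathbf x,p),\qquad \mathbf x(0)=\chi(p),\qquad y(t;p)=\omega(\mathbf x(t;p),p)\in\mathbb R^m. \tag{1}
$$
Here $f,\chi,\omega$ are real analytic, and $p$ lies in an open set $P\subset\mathbb R^d$. Observation times lie in an open interval $I$ on which all solutions are defined. Then $y$ is real analytic on $I\times P$, which is the only consequence of (1) that we use.

We assume throughout that the system is *identifiable from time series*:
$$
p\ne q\quad\Longrightarrow\quad y(\cdot\,;p)\not\equiv y(\cdot\,;q)\ \text{ on } I. \tag{2}
$$
This is necessary even for a homogeneous population.

A population is a Borel probability measure $\mu$ on $P$. Its snapshot $\mu_t$ is the law of $y(t;p)$ for $p\sim\mu$. We call $\mu$ *$k$-atomic* if it is supported on at most $k$ points. The weights are arbitrary, and no separation between the points is assumed.

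**Definition II.1.** A schedule $\mathbf t=(t_1,\dots,t_T)\in I^T$ is *$k$-identifying on $P_0\subset P$* if the following holds. Whenever $\mu$ and $\nu$ are probability measures on $P_0$, $\mu$ is $k$-atomic, and $\mu_{t_j}=\nu_{t_j}$ for all $j$, we have $\mu=\nu$.

One schedule must work for all $k$-atomic $\mu$, and the competitor $\nu$ is unrestricted.

### B. Tangles as the obstruction to identification

**Definition II.2.** A *tangle* for $\mathbf t$ is a finite nonempty set $V\subset P$ such that, for every $p\in V$ and every $j$, some $q\in V\setminus\{p\}$ satisfies $y(t_j;q)=y(t_j;p)$.

If two different finitely supported measures have the same snapshots, the support of their difference is a tangle, because each of its atoms must be cancelled at each time. We exclude small tangles in two ways.

For typical schedules, we show that a tangle would have to persist when the times move. Its velocities then generate a space of polynomials whose dimension doubles with each degree.

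For the explicit schedule, we place the times at widely separated distances from a reference time. Each crossing forces a comparison of scales between Taylor coefficients, and an entropy inequality limits the number of such comparisons.

## III. Results

### A. Number of snapshots for a general system

For $n\ge2$, put
$$
N=\lceil2\log_2n\rceil+4d,\qquad L=\binom{N+d-1}{d-1},\qquad T_d(n)=2N(L+d+1). \tag{3}
$$
The function $T_d$ is nondecreasing, and $T_d(n)=O_d((\log n)^d)$. All proofs are in the Supplemental materials.

**Theorem III.1.** *Let $k\ge2$ and $T\ge T_d(2k^{2d+1})$. Then Lebesgue almost every schedule in $I^T$ is $k$-identifying on $P$. In particular, $O_d((\log k)^d)$ times drawn independently from any density on $I$ suffice with probability one.*

**Theorem III.2.** *Let $P_0\subset P$ be compact and $t_0\in I$. For every sufficiently large constant $C$, depending only on $y$, $P_0$ and $t_0$, and for every $k\ge2$, the schedule*
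$$
t_j=t_0+\exp(-k^{Cj}),\qquad j=1,\dots,\lceil C\ln k\rceil, \tag{4}
$$
*is $k$-identifying on $P_0$.*

For these schedules, the objective used in [1] has the correct limit.

**Corollary 1.** *Let $\mu$ be $k$-atomic on a compact set $P_0$, and let $\mathbf t$ be $k$-identifying on $P_0$. Let $\widehat\mu^{(s)}$ be the empirical law of the pairs $(t_j,y)$ obtained from $s$ independent individuals at each time. Let continuous emulators $y^{(s)}$ converge to $y$ uniformly on $\{t_1,\dots,t_T\}\times P_0$. Suppose that $\nu^{(s)}$ minimizes, up to $o(1)$, the Wasserstein distance*
$$
W_1\Big(\widehat\mu^{(s)},\ \frac1T\sum_j\delta_{t_j}\otimes y^{(s)}(t_j;\cdot)_\#\nu\Big)
$$
*over all probability measures $\nu$ on $P_0$. Then $\nu^{(s)}\to\mu$ weakly, almost surely.*

### B. Exponential growth model

Consider $y'=ry$ with $p=(y(0),r)$ and $y(0)>0$. The classical cube construction [10], [13] gives the following lower bound.

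**Proposition III.3.** *For this model, a schedule that is $k$-identifying on a set with nonempty interior has $T>1+\log_2k$.*

Thus the order in Theorem III.2 is optimal.

This model also shows that "almost every" cannot be replaced by "every" in Theorem III.1. Indeed, $\ln y=\ln y(0)+rt$ is a planar projection, and the two alternating halves of a regular $2k$-gon have equal projections in $k$ directions.

### C. Logistic population model

Consider $y'=ry(1-y/K)$ on $I=(0,\infty)$, with $r>0$ and $K>y(0)>0$. As in [1], first let all individuals share a known initial value, so that $p=(r,K)$. Condition (2) holds. Hence $O((\log k)^2)$ typical times suffice, as do $O(\log k)$ chosen times on a compact set. The latter is close to the truth.

**Proposition III.4.** *For this model, a schedule that is $k$-identifying on a set with nonempty interior has $(T+1)!>2k$. Thus $T\ge(1-o(1))\ln k/\ln\ln k$.*

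If $y(0)$ also varies, the optimal number on a compact box is $\Theta(\log k)$. For fixed $r$ we have $1/y=a+be^{-rt}$ with $a=1/K$ and $b=1/y(0)-1/K$, so the cube construction applies with $e^{-rt_j}$ in place of $t_j$.

Some restriction on the true population is unavoidable, for the logistic model and in general.

**Proposition III.5.** *Suppose that $d>m$ and that $\mu$ dominates a positive multiple of Lebesgue measure on some ball. Then for every finite schedule there is $\nu\ne\mu$ with the same snapshots.*

### D. Lorenz system

Consider
$$
X'=\sigma(Y-X),\qquad Y'=X(\rho-Z)-Y,\qquad Z'=XY-\beta Z
$$
on $I=(0,\infty)$, with positive parameters and the initial state $(4.67,5.49,9.06)$ used in [1]. Suppose that only $X$ is observed.

The value $X'(0)$ determines $\sigma$, and hence $Y=X+X'/\sigma$. Then $Y'(0)$ determines $\rho$, and hence $Z$ near $t=0$. Finally, $Z'(0)$ determines $\beta$. So (2) holds, and almost every choice of $O((\log k)^3)$ snapshots of $X$ alone determines every $k$-atomic joint law of $(\sigma,\rho,\beta)$.

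## IV. Application to noisy RCS data

Suppose that each measurement is $y(t_j;p)+\varepsilon$, where $\varepsilon$ is independent of $p$ and has the same unknown law $\eta$ at all times. The observed laws are $\mu_{t_j}*\eta$. We assume nothing about $\eta$, not even that it has a mean.

If $y(\cdot\,;q)=y(\cdot\,;p)+c$ for some $p\neq q$ and $c\in\mathbb R^m$, then $(\delta_q,\eta)$ and $(\delta_p,\eta*\delta_c)$ give the same data at all times. This is the only obstruction.

**Theorem IV.1.** *Suppose that no two different parameters have trajectories that differ by a constant vector. Then almost every schedule with $T\ge T_{d+m}(2k^2)$ has the following property. If $\mu,\nu$ are $k$-atomic, $\eta,\eta'$ are probability measures on $\mathbb R^m$, and*
$$
\mu_{t_j}*\eta=\nu_{t_j}*\eta'\qquad(j=1,\dots,T),
$$
*then $\mu=\nu$ and $\eta=\eta'$. For populations on a fixed compact set, the schedule (4) with sufficiently large $C$ has the same property.*

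The hypothesis follows from (2) whenever all individuals share their initial output, as in all three simulations of [1]. Positive multiplicative noise on a positive output is covered by taking logarithms.

## V. Conclusion

For finitely many subpopulations of an analytic system, identifiability from time series implies identifiability from RCS data. The number of snapshots needed is at most logarithmic for a suitable schedule and polylogarithmic for almost every schedule. Unknown additive noise changes only the constant or the exponent, unless two trajectories differ by a constant.

The results have limitations. They concern exact uniqueness and consistency, and they give no sample-size rates or guarantees for GAN training. The constants are large, so the bounds improve on linear ones only for large $k$. The schedule (4) establishes the optimal order, but its times are too tightly clustered for an experiment. Finally, for $d\ge2$ we have not determined whether $O(\log k)$ *typical* times always suffice.

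## Appendix: Supplemental materials

### A. Mathematical analysis

The analysis has four parts: 1) we exclude tangles for almost every schedule, 2) we prove an inequality for two ultrametrics, 3) we use it to exclude tangles for the explicit schedule, and 4) we deduce the theorems.

#### 1) Tangles for almost every schedule

Fix $n\ge2$ and $T$, and take $N,L$ from (3). Suppose throughout this part that the schedules in $I^T$ admitting a tangle of size $n$ do not form a null set. We will bound $T$.

**Lemma 1.** *There are a nonempty connected open set $\Omega\subset I^T$, analytic maps $p_1,\dots,p_n:\Omega\to P$ with pairwise distinct values, and indices $b(a,j)\ne a$, such that*
$$
y(t_j;p_a(\mathbf t))=y(t_j;p_{b(a,j)}(\mathbf t))\qquad\text{for all }a,\ j\text{ and }\mathbf t\in\Omega. \tag{5}
$$

*Proof.* There are finitely many possible functions $b$. For each, consider the tuples $(\mathbf t,p_1,\dots,p_n)$ with distinct $p_a$ that satisfy the equations in (5). They form the zero set of an analytic map on an open set. Such a set is a countable union of analytic submanifolds [19].

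One of these submanifolds has a non-null projection to $I^T$. By Sard's theorem, the projection is a submersion at some point. The analytic implicit function theorem gives a local section. ∎

By (2), we can choose $\xi\in\mathbb R^m$ such that, for the scalar output $Y=\xi\cdot y$, none of the functions
$$
g_{ab}(\tau,\mathbf t)=Y(\tau;p_a(\mathbf t))-Y(\tau;p_b(\mathbf t)),\qquad a\ne b,
$$
vanishes identically on $I\times\Omega$.

For $b=b(a,j)$, let $s$ be the least integer with $\partial_\tau^sg_{ab}(t_j,\mathbf t)\not\equiv0$ on $\Omega$. It exists by analyticity, and $s\ge1$ by (5). Thus
$$
g_{ab}(\tau,\mathbf t)=(\tau-t_j)^s\,c_{aj}(\tau,\mathbf t), \tag{6}
$$
where $c_{aj}$ is analytic and $c_{aj}(t_j,\mathbf t)\not\equiv0$.

Let $\ell(\tau,p)$ be the linear form $v\mapsto\nabla_pY(\tau;p)\cdot v$ on $\mathbb R^d$. For $0\le M\le N$, its power $\ell(\tau,p)^M$ lies in the space of forms of degree $M$ in $d$ variables, which has dimension at most $L$.

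Fix a point $\mathbf t\in\Omega$ at which all $c_{aj}(t_j,\mathbf t)$ are nonzero and each of the families
$$
\big(\partial p_a/\partial t_j\big)_{j\in J},\qquad \big(\ell(t_j,p_a(\mathbf t))^M\big)_{j\in J} \tag{7}
$$
has its maximal rank over $\Omega$, for all $a$, all $J\subset\{1,\dots,T\}$ and all $M\le N$. Such a point exists because these are finitely many open dense conditions.

Define linear forms in $z=(z_1,\dots,z_T)$, and spaces of polynomials, by
$$
u_a(\tau)=\sum_{j=1}^T\Big(\nabla_pY(\tau;p_a(\mathbf t))\cdot\frac{\partial p_a}{\partial t_j}(\mathbf t)\Big)z_j,
\qquad U_a^M=\operatorname{span}\{u_a(\tau)^M:\tau\in I\}.
$$
The form $u_a(\tau)$ is $\ell(\tau,p_a(\mathbf t))$ composed with the Jacobian of $p_a$, which does not depend on $\tau$. Hence $\dim U_a^M\le L$ for $M\le N$, and $\dim U_a^1\le d$.

**Lemma 2.** *If $|J|\ge L+d+1$ and $0\le M\le N$, then the polynomials $u_a(t_j)^M$, $j\in J$, span $U_a^M$.*

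*Proof.* Write $p=p_a(\mathbf t)$. Choose $J'\subset J$ indexing a basis of $W=\operatorname{span}\{\ell(t_j,p)^M:j\in J\}$. Since $|J'|\le L$, there is a set $J''\subset J\setminus J'$ of size $d+1$.

Vary only the times indexed by $J''$. As a function of these $d+1$ variables, $p_a$ has locally constant rank at most $d$. It is therefore constant along a nonconstant curve through $\mathbf t$. Along this curve, some time indexed by $J''$ sweeps out an interval.

The basis indexed by $J'$ stays fixed along the curve, and the rank of the second family in (7) cannot increase. So $\ell(\tau,p)^M\in W$ for all $\tau$ in that interval, and by analyticity for all $\tau\in I$. Composing with the Jacobian of $p_a$ at $\mathbf t$ proves the claim. ∎

**Lemma 3.** *Let $b=b(a,j)$ and $1\le M\le N$. Then $u_a(t_j)-u_b(t_j)\in\mathbb Rz_j$, and*
$$
F_{aj}:=z_j\sum_{i=0}^{M-1}u_a(t_j)^i\,u_b(t_j)^{M-1-i}\ \in\ U_a^M+U_b^M.
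$$

*Proof.* Differentiating (6) in $\mathbf t$ at fixed $\tau$ gives
$$
u_a(\tau)-u_b(\tau)=(\tau-t_j)^{s-1}\big[-s\,c_{aj}(\tau,\mathbf t)\,z_j+(\tau-t_j)\nabla_{\mathbf t}c_{aj}(\tau,\mathbf t)\cdot z\big].
$$
Setting $\tau=t_j$ proves the first claim. Factoring the difference of $M$th powers gives
$$
\lim_{\tau\to t_j}\frac{u_a(\tau)^M-u_b(\tau)^M}{(\tau-t_j)^{s-1}}=-s\,c_{aj}(t_j,\mathbf t)\,F_{aj}.
$$
The space $U_a^M+U_b^M$ is closed and $c_{aj}(t_j,\mathbf t)\neq0$, so the second claim follows. ∎

**Proposition A.1.** *If the schedules in $I^T$ admitting a tangle of size $n$ do not form a null set, then $T<T_d(n)$. If $n=2$, then $T\le2d$.*

The second statement is Sontag's bound [2], which the argument recovers.

*Proof.* For $n=2$, Lemma 3 with $M=1$ puts every $z_j$ in $U_1^1+U_2^1$. Thus $T\le2d$.

In general, suppose that $T\ge T_d(n)$. Choose disjoint index sets $J_1,\dots,J_{2N}$, each of size $L+d+1$. Let $\pi_M$ be the substitution that sets $z_j=0$ for all $j\notin J_1\cup\dots\cup J_{2M}$, and put
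$$
S_M=\pi_M\Big(\sum_aU_a^M\Big).
$$
Then $S_0=\mathbb R$. We claim that $\dim S_M\ge2\dim S_{M-1}$ for $1\le M\le N$.

Define a linear map on $S_M$ by
$$
\Lambda F=\Big(\pi_{M-1}\sum_{j\in J_{2M-1}}\frac{\partial F}{\partial z_j},\ \ \pi_{M-1}\sum_{j\in J_{2M}}\frac{\partial F}{\partial z_j}\Big).
$$
For $j\in J_{2M-1}$ we have $\pi_Mz_j=z_j$ and $\pi_{M-1}z_j=0$. By Lemma 3, $\pi_MF_{aj}\in S_M$ and
$$
\Lambda(\pi_MF_{aj})=\big(M\,\pi_{M-1}u_a(t_j)^{M-1},\ 0\big).
$$
By Lemma 2, these vectors span $S_{M-1}\times\{0\}$ as $a$ and $j\in J_{2M-1}$ vary. Likewise, the indices in $J_{2M}$ give $\{0\}\times S_{M-1}$. This proves the claim, and therefore
$$
2^N\le\dim S_N\le nL.
$$

On the other hand, $L$ is the coefficient of $x^N$ in $(1-x)^{-d}$. Taking $x=2^{-1/2}$ gives $L<4^d2^{N/2}$. By (3), $n4^d\le2^{N/2}$. So $nL<2^N$, a contradiction. ∎

#### 2) An inequality for two ultrametrics

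A *log-ultrametric* on a finite set $V$ is a symmetric function $\rho:V\times V\to[-\infty,\infty)$ such that $\rho(a,a)=-\infty$ and $\rho(a,c)\le\max\{\rho(a,b),\rho(b,c)\}$. A *matching* is a set of disjoint pairs.

**Lemma 4.** *Let $\sigma\le\rho$ be log-ultrametrics on a set $V$ of $n$ points. Let $h_1,h_2,\dots$ be a finite sequence of distinct real numbers, in any order. Say that a pair $\{a,b\}$ has type $l$ if $l$ is the first index with $\sigma(a,b)\le h_l<\rho(a,b)$. If each $E_l$ is a matching of pairs of type $l$, then*
$$
\sum_l|E_l|\le7n\ln n.
$$

*Proof.* For real $h$, let $\mathcal A_h$ and $\mathcal C_h$ be the partitions of $V$ given by the equivalence relations $\rho\le h$ and $\sigma\le h$. At $h=+\infty$ let both have one cell, and at $h=-\infty$ let both consist of singletons. Both become coarser as $h$ increases, and $\mathcal A_h$ refines $\mathcal C_h$. In entropies, a partition stands for the cell containing a uniformly random point of $V$.

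*Two potentials.* Start with the levels $\pm\infty$ and insert $h_1,h_2,\dots$ in turn. At each stage define
$$
\Phi=n\sum_{g<g'}H(\mathcal C_g\mid\mathcal A_{g'}),
$$
where the sum runs over consecutive levels present. Initially $\Phi=n\ln n$, and always $\Phi\ge0$.

For $S\subset V$, let $\kappa(S)$ count the triples $(g,g',A)$ such that $g<g'$ are consecutive, $A\in\mathcal A_{g'}$, and $S\cap A$ meets at least two cells of $\mathcal A_g$. As the level descends, the number of cells met by a nonempty $S$ rises from $1$ to $|S|$. Each counted triple raises it, so $\kappa(S)\le(|S|-1)_+$.

Let $S_\theta$ contain each point independently with probability $1-e^{-\theta}$, and define
$$
\Psi=\int_0^\infty\mathbb E\,\kappa(S_\theta)\,\frac{d\theta}{\theta^2}.
$$
Integration by parts and Frullani's integral give
$$
0\le\Psi\le\int_0^\infty\big[n(1-e^{-\theta})-(1-e^{-n\theta})\big]\frac{d\theta}{\theta^2}=n\ln n.
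$$
It therefore suffices to show that, when $h=h_l$ is inserted,
$$
|E_l|\le2\,(\text{decrease of }\Phi)+5\,(\text{increase of }\Psi). \tag{8}
$$

*Boxes, rows and columns.* Let $h^-<h<h^+$ be the neighbouring levels already present. We use the following terms:

- *Boxes* are the cells of the common refinement of $\mathcal A_{h^+}$ and $\mathcal C_h$.
- *Rows* are the cells of $\mathcal A_h$. Each row lies in one box.
- *Columns* are the cells of $\mathcal C_{h^-}$.

For a pair of type $l$, the interval $[\sigma,\rho)$ contains $h$ and no earlier $h_i$. So its two points lie in the same box, in different rows and in different columns.

For $X\subset V$, let $\lambda(X)$ be $|X|$ minus the largest size of an intersection of $X$ with a column. For a row $R$, let $A(R)$ be the cell of $\mathcal A_{h^+}$ containing it, and put
$$
x_R=\min\{\lambda(R),\,|A(R)\setminus R|\}.
$$
For a box $B$, let $\iota_B$ be the mutual information between the row and the column of a uniform point of $B$.

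*Change in $\Phi$.* The partition $\mathcal C_{h^-}$ refines $\mathcal C_h$, and $\mathcal A_h$ refines both $\mathcal C_h$ and $\mathcal A_{h^+}$. By the chain rule, $\Phi$ decreases by
$$
n\big[H(\mathcal C_{h^-}\mid\mathcal C_h,\mathcal A_{h^+})-H(\mathcal C_{h^-}\mid\mathcal A_h)\big]=\sum_B|B|\,\iota_B. \tag{9}
$$

*Change in $\Psi$.* The count $\kappa(S)$ increases by exactly the number of rows $R$ such that $S\cap R$ meets at least two cells of $\mathcal A_{h^-}$ and $S$ meets $A(R)\setminus R$. To see this, fix $A\in\mathcal A_{h^+}$. If $S\cap A$ meets at most one row, the contribution of $A$ and its rows is unchanged. Otherwise $A$ is counted both before and after the insertion, and each such row in $A$ is newly counted.

Split a row $R$ into two parts by adding its intersections with the columns, one at a time, to the currently smaller part. The final sizes differ by at most the largest intersection, so each part has at least $\lambda(R)/2$ points. The row is counted whenever $S_\theta$ meets both parts and $A(R)\setminus R$, because $\mathcal A_{h^-}$ refines $\mathcal C_{h^-}$. These three events are independent. Hence $\Psi$ increases by at least
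$$
\sum_R\int_0^\infty(1-e^{-\theta x_R/2})^3\frac{d\theta}{\theta^2}=\frac32\ln\frac43\,\sum_Rx_R\ \ge\ \frac25\sum_Rx_R. \tag{10}
$$

*Size of the matching.* Fix a box $B$. For each of its rows, designate a column that has largest intersection with that row. Let $G$ be the event that the column is not the one designated for the row.

Under the joint law of row and column, $G$ has probability $\alpha=\sum_{R\subset B}\lambda(R)/|B|$. Under the product of the marginals, it has probability $\beta\ge\lambda(B)/|B|$. The Donsker–Varadhan inequality states that $\iota_B\ge\mathbb E_{\rm joint}\,\phi-\ln\mathbb E_{\rm product}\,e^\phi$ for every function $\phi$. With $\phi=-(\ln2)\mathbf 1_G$, it gives
$$
\iota_B\ge-\alpha\ln2-\ln(1-\beta/2)\ge\beta/2-\alpha.
$$
Thus $\lambda(B)\le2|B|\iota_B+2\sum_{R\subset B}\lambda(R)$.

Let $e_A$ be the number of pairs of $E_l$ in a cell $A\in\mathcal A_{h^+}$. Each pair in a box $B$ has a point outside the most populous column of $B$. Since the pairs are disjoint,
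$$
e_A\le\sum_{B\subset A}\lambda(B)\le2\sum_{B\subset A}|B|\iota_B+2\sum_{R\subset A}\lambda(R).
$$
Also $e_A\le|A\setminus R|$ for every row $R\subset A$, since no pair lies within one row.

If $x_R=\lambda(R)$ for all rows in $A$, use the first bound. Otherwise use the second, for a row with $x_R=|A\setminus R|$. In both cases,
$$
e_A\le2\sum_{B\subset A}|B|\iota_B+2\sum_{R\subset A}x_R.
$$
Summing over $A$ and applying (9) and (10) proves (8). ∎

#### 3) Tangles for the explicit schedule

Fix a compact set $P_0\subset P$ and $t_0\in I$. Let $c_i(p)=\partial_t^iy(t_0;p)/i!$ and $\Delta_i(p,q)=|c_i(p)-c_i(q)|$.

**Lemma 5.** *There are an integer $D\ge1$ and $\tau_0\in(0,1]$ with the following property. Put $\Delta=\max_{0\le i\le D}\Delta_i$. Then $\Delta(p,q)>0$ for distinct $p,q\in P_0$. If moreover $y(t_0+\tau;p)=y(t_0+\tau;q)$ with $0<\tau\le\tau_0$, then some $i\in\{0,\dots,D-1\}$ satisfies*
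$$
\frac{\tau^D}{2D}\le\frac{\Delta_i(p,q)}{\Delta(p,q)}\le2D\tau. \tag{11}
$$

*Proof.* Define the analytic remainder $r_D$ by
$$
y(t_0+\tau;p)-y(t_0+\tau;q)=\sum_{i=0}^D\big(c_i(p)-c_i(q)\big)\tau^i+\tau^{D+1}r_D(\tau,p,q). \tag{12}
$$

Fix $p^*,q^*\in P_0$, and let $\mathcal O$ be the Noetherian local ring of analytic germs at $(0,p^*,q^*)$. Let $\mathfrak a$ be the Bautin ideal, generated by the components of all the $c_i(p)-c_i(q)$. For some $D$, those with $i\le D$ already generate it. By Taylor's formula, each component of $r_D$ lies in $\mathfrak a+\tau^s\mathcal O$ for every $s$. By Krull's intersection theorem, it lies in $\mathfrak a$.

So, on a product neighbourhood, $r_D$ is a combination of these generators with analytic coefficients. Since $r_{D+1}=(r_D-r_D|_{\tau=0})/\tau$, the same holds on the same neighbourhood for every larger $D$. Compactness of $P_0\times P_0$ now gives common $D\ge1$, $C_0$ and $\tau_0$ such that
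$$
|r_D(\tau,p,q)|\le C_0\Delta(p,q)\qquad(p,q\in P_0,\ |\tau|\le\tau_0).
$$
Decrease $\tau_0$ so that $\tau_0\le1$ and $C_0\tau_0\le1/2$. If $\Delta(p,q)=0$, the two trajectories agree on an interval, so $p=q$ by analyticity and (2).

Now suppose that the left side of (12) vanishes. Let $\Gamma=\max_{i\le D}\Delta_i\tau^i$, so that $\Gamma\ge\tau^D\Delta$. The remainder term has norm at most $\Gamma/2$. So, besides a largest term of the sum, some other term has norm at least $\Gamma/(2D)$. Let $i<i'$ be the indices of these two terms. Then
$$
\Delta_i\tau^i\le\Gamma\le2D\Delta_{i'}\tau^{i'}\le2D\Delta\,\tau^{i+1},
\qquad \Delta_i\ge\frac{\Gamma}{2D}\ge\frac{\tau^D\Delta}{2D}.
$$
This is (11). ∎

**Proposition A.2.** *Let $n\ge2$ and $t_j=t_0+e^{-w_j}$ for $j=1,\dots,T$, where*
$$
w_1\ge\max\{\ln(1/\tau_0),\,2\ln(2Dn)\},\qquad w_{j+1}>8Dn\,w_j. \tag{13}
$$
*If $V\subset P_0$ is a tangle with $|V|\le n$, then $T\le21D\ln|V|$.*

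*Proof.* At each time, equality of outputs partitions $V$ into classes of size at least two. So there is a matching of at least $|V|/3$ pairs with equal outputs. Choose one such matching for each time, and label each of its pairs by an index $i$ satisfying (11) with $\tau=e^{-w_j}$.

There are $D$ labels and at least $T|V|/3$ labelled pairs, counted over all times. It suffices to show that each label $i$ occurs at most $7|V|\ln|V|$ times.

For $p,q\in V$, define
$$
\rho(p,q)=\ln\ \min_{p=v_0,v_1,\dots,v_s=q}\ \max_l\,\Delta(v_{l-1},v_l),
$$
where the minimum runs over chains in $V$. Define $\sigma$ in the same way from $\Delta_i$. These are log-ultrametrics with $\sigma\le\rho$. The triangle inequality gives
$$
\ln\Delta-\ln n\le\rho\le\ln\Delta,\qquad \ln\Delta_i-\ln n\le\sigma\le\ln\Delta_i.
$$
By (11) and (13), a pair with label $i$ at time $t_j$ has finite $\sigma$ and $\rho$, and
$$
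w_j/2\le w_j-\ln(2Dn)\le\rho-\sigma\le Dw_j+\ln(2Dn)\le2Dw_j. \tag{14}
$$

Each of $\rho$ and $\sigma$ takes at most $|V|-1$ finite values, since classes merge at each value. Together, these values have fewer than $2n$ gaps between consecutive ones. Let $h_1,h_2,\dots$ be the midpoints of the gaps, in order of nonincreasing gap length.

In the sense of Lemma 4, the type of a pair is then the index of a longest gap inside its interval $[\sigma,\rho]$. By (14), this gap has length in $[w_j/(4n),\,2Dw_j]$. By (13), these ranges are disjoint for different $j$. So all pairs with label $i$ and a given type come from a single time, and therefore form a matching. Lemma 4 gives the required bound. ∎

#### 4) From tangles to identification

**Lemma 6.** *Let $P_0$ be a Borel subset of $P$, and let $s\ge1$. Suppose that $(t_1,\dots,t_s)$ admits no tangle of size two in $P_0$, and that the full schedule admits no tangle of size at most $2k^s$ in $P_0$. Then the schedule is $k$-identifying on $P_0$.*

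*Proof.* The first hypothesis says that $p\mapsto(y(t_j;p))_{j\le s}$ is injective on $P_0$. Suppose that $\nu$ has the snapshots of a $k$-atomic $\mu$. For $\nu$-almost every $p$, each $y(t_j;p)$ lies in the support of $\mu_{t_j}$, which has at most $k$ points. So $\nu$ is $k^s$-atomic. If $\nu\ne\mu$, the support of $\mu-\nu$ is a tangle of size at most $2k^s$, contrary to the second hypothesis. ∎

*Proof of Theorem III.1.* By Proposition A.1, applied to each of the finitely many sizes, both hypotheses of Lemma 6 hold almost everywhere with $P_0=P$ and $s=2d+1$. ∎

*Proof of Theorem III.2.* Put $s=15D$, $n=2k^s$ and $w_j=k^{Cj}$. For all sufficiently large $C$ and all $k\ge2$, condition (13) holds and $C\ln k>21D\ln n\ge s$.

Apply Proposition A.2 to the first $s$ times. Since $21\ln2<15$, they admit no tangle of size two. Applied to the full schedule, it excludes all tangles of size at most $n$. Lemma 6 completes the proof. ∎

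*Proof of Corollary 1.* By the law of large numbers and the convergence of the emulators, the objective at $\mu$ tends to zero almost surely. Hence so does the objective at $\nu^{(s)}$. Every weak limit point of $\nu^{(s)}$ therefore has the snapshots of $\mu$, and so equals $\mu$. The probability measures on $P_0$ form a weakly compact set, which gives convergence. ∎

*Proof of Theorem IV.1.* Taking characteristic functions gives $\widehat{\mu_{t_j}}\,\widehat\eta=\widehat{\nu_{t_j}}\,\widehat{\eta'}$ for all $j$. Near the origin, neither $\widehat\eta$ nor $\widehat{\eta'}$ vanishes, so there
$$
\widehat{\mu_{t_j}}\,\widehat{\nu_{t_1}}=\widehat{\nu_{t_j}}\,\widehat{\mu_{t_1}}.
$$
Both sides are finite exponential sums, so they agree everywhere. Thus
$$
\mu_{t_j}*\nu_{t_1}=\nu_{t_j}*\mu_{t_1}\qquad(j=1,\dots,T). \tag{15}
$$

Consider the augmented output $\tilde y(t;p,c)=y(t;p)+c$, with $(p,c)\in P\times\mathbb R^m$. By hypothesis, it satisfies (2). Equation (15) says that the $k^2$-atomic measures $\mu\otimes\nu_{t_1}$ and $\nu\otimes\mu_{t_1}$ have the same snapshots under $\tilde y$.

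For almost every schedule with $T\ge T_{d+m}(2k^2)$, Proposition A.1 excludes tangles of size at most $2k^2$ for $\tilde y$. So these two measures are equal.

For the explicit schedule, fix a compact interval $I_0\subset I$ with $t_0$ in its interior. Apply Theorem III.2 to $\tilde y$ on the compact set $P_0\times y(I_0\times P_0)$, with $k^2$ in place of $k$. The resulting schedule is (4) with the constant doubled, and $t_1\in I_0$ when that constant is large. Again the two measures are equal.

In both cases, taking first marginals gives $\mu=\nu$. Then $\widehat\eta=\widehat{\eta'}$ wherever the nonzero analytic function $\widehat{\mu_{t_1}}$ does not vanish. That set is dense, so $\eta=\eta'$ by continuity. ∎

### B. Construction of indistinguishable populations

In the first two proofs we construct, near any given parameter, a nonzero signed measure whose snapshots vanish. Its positive and negative parts have equal mass. After normalization, they are different populations with the same snapshots.

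*Proof of Proposition III.3.* Use the coordinates $(a,r)$ with $a=\ln y(0)$, so that $\ln y=a+rt$. For a base point $p^*$ and small $\epsilon>0$, put
$$
p_J=p^*+\epsilon\sum_{j\in J}2^j(-t_j,1),\qquad J\subset\{1,\dots,T\}.
$$
These points have distinct second coordinates. Adding $j$ to $J$ does not change the output at $t_j$. So $\sum_J(-1)^{|J|}\delta_{p_J}$ has zero snapshots. Each of its parts has $2^{T-1}$ atoms, and identification therefore requires $2^{T-1}>k$. ∎

*Proof of Proposition III.4.* We may assume $t_1<\dots<t_T$. Put $a=\ln(1/y(0)-1/K)$ and $g(r,t)=\ln(1-e^{-rt})$. The solution satisfies
$$
\ln\big(1/y(0)-1/y(t)\big)=a+g(r,t).
$$
Fix a base point $(a^*,r^*)$, and choose $r_0<\dots<r_T$ close to $r^*$. Let $\gamma_{ij}=g(r_i,t_j)-g(r^*,t_j)$. For a permutation $\pi$ of $\{0,\dots,T\}$, define, in the coordinates $(a,r)$,
$$
p_\pi=\Big(a^*+\sum_{j=1}^T\gamma_{\pi(j),j},\ \ r_{\pi(0)}\Big).
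$$
The transformed output of $p_\pi$ at $t_l$ is
$$
a^*+g(r^*,t_l)+\gamma_{\pi(0),l}+\sum_{j=1}^T\gamma_{\pi(j),j}.
$$
It is unchanged when $\pi(0)$ and $\pi(l)$ are exchanged. So $\sum_\pi\operatorname{sgn}(\pi)\,\delta_{p_\pi}$ has zero snapshots.

To see that this measure is nonzero, note that $\partial_r\partial_tg=\psi'(rt)<0$, where $\psi(x)=x/(e^x-1)$. Undoing an inversion among the positions $1,\dots,T$ therefore strictly decreases $\sum_j\gamma_{\pi(j),j}$. Among permutations fixing $0$, the identity is the unique minimizer, so its atom is not cancelled. Each part has at most $(T+1)!/2$ atoms, and identification therefore requires $(T+1)!/2>k$. ∎

*Proof of Proposition III.5.* Let $\mathbb F$ be the field of fractions of the analytic functions on the given ball. Since $d>m$, for each $j$ there is a nonzero vector field $X_j$ with coefficients in $\mathbb F$ such that $X_j\,y(t_j;\cdot)=0$.

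Differential operators of order at most $s$ form a left $\mathbb F$-vector space of dimension $\binom{s+d}{d}$. Those of the form $A_jX_j$, with $A_j$ of order at most $s-1$, form a subspace of dimension $\binom{s-1+d}{d}$, because principal symbols multiply. Its codimension is the fraction $d/(s+d)$ of the whole dimension. For $s=Td$, the $T$ subspaces therefore share a nonzero operator $A=A_1X_1=\dots=A_TX_T$.

Pass to a smaller ball on which all coefficients are analytic. Choose a smooth $\varphi$, compactly supported there, with $A^*\varphi\not\equiv0$, where $A^*$ is the formal adjoint. For every smooth function $\phi$ on $\mathbb R^m$ and every $j$,
$$
\int\phi(y(t_j;p))\,A^*\varphi(p)\,dp=\int\varphi\,A_jX_j\big[\phi(y(t_j;\cdot))\big]\,dp=0.
$$
For small $\epsilon>0$, the measure $\nu=\mu+\epsilon A^*\varphi\,dp$ is thus a probability measure that differs from $\mu$ and has the same snapshots. ∎
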